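# SMALL MINORS AND TOTAL UNIMODULARITY

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Call an integral matrix *g-local* if each of its minors of order at most $g$ is $0$, $+1$ or $-1$. A matrix that is $g$-local for every $g$ is *totally unimodular* (t.u.). Hoffman and Kruskal [8, Theorem 2] proved that the polyhedra
$$Q(b)=\{x \mid Ax\ge b,\ x\ge 0\}$$
have integral vertices for all integral $b$ exactly when $A$ is t.u. We ask how much of the conclusion survives when only the small minors, or only the small right-hand sides, are examined.

Let $A$ have $N$ rows and columns altogether, and suppose that $t=N/g$ is large. We measure the failure of total unimodularity by the logarithm of the largest minor, and by the least rank of a correction that makes $A$ t.u. For $g\ge\log t$, Theorem 1 constructs $g$-local matrices for which both measures are at least $c\,t\log t$. Theorem 2 shows that these examples are nearly the worst possible. The rank is always $O(t\log t\log\log t)$, and so is the logarithm of the largest minor once $g\ge C\log t\log\log t$.

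In particular, if the minors of order up to $\varepsilon N$ are $0,\pm1$, then *all* minors are bounded in terms of $\varepsilon$ alone. Theorem 3 shows that the weaker g.c.d. condition of [8, Theorem 1] behaves quite differently.

The closest earlier results known to us treat two special cases. If all proper minors of a square $0,\pm1$ matrix are $0,\pm1$, its determinant has absolute value at most 2 (Gomory; see [1]). For the incidence matrix of a graph, the minors are governed by disjoint odd cycles [6], and Győri, Kostochka and Łuczak [7] showed that a graph on $N$ vertices with no odd cycle shorter than $N/t$ becomes bipartite when $O(t\log t)$ vertices are removed. Theorem 2 assumes neither sparsity nor an underlying graph.

Section 1 states the results and Section 2 gives the examples. Section 3 deduces Theorem 2 from Theorem 4, which says that a sufficiently local matrix with no cut of unusually low rank is t.u. Sections 4 to 6 prove Theorem 4, using Seymour's work on regular matroids [11].

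## 1. DEFINITIONS AND THEOREMS

A *line* is a row or a column. Logarithms are to base 2, and all implied constants are absolute. Let $\Delta(A)$ be the largest absolute value of a minor of $A$, the empty minor counting as 1, and let
$$\delta(A)=\min\{\operatorname{rank}(A-T)\mid T \text{ is t.u.}\}.$$

**THEOREM 1.** There are constants $c>0$ and $t_0$ with the following property. For positive integers $N,g$ with $t=N/g\ge t_0$, there is a square $g$-local matrix $A$ of zeros and ones, with at most $N$ lines and at most three ones in a line, such that
$$\delta(A)\ge c\min(N,\,t\log t),\qquad \log|\det A|\ge c\min(N,\,t\log t).$$

**THEOREM 2.** There is a constant $C$ with the following property. Let $A$ be $g$-local with $N$ lines, where $g\ge1$, and put $t=\max(N/g,16)$. Then

(1.1) $\delta(A)\le C\,t\log t\log\log t$;

(1.2) $\log\Delta(A)\le C\,t\log t\log\log t$, provided that $g\ge C\log t\log\log t$;

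(1.3) $\log\Delta(A)\le C\,t\log^2 t\log\log t$ in every case.

Thus at $g=\lfloor\log N\rfloor$ both $\delta$ and $\log\Delta$ can be proportional to $N$, while both are $o(N)$ as soon as $g/(\log N\log\log N)\to\infty$.

**COROLLARY.** Let $A$ be integral. If $Q(b)$ has only integral vertices whenever $b$ is integral and all $|b_i|\le g$, then (1.1)–(1.3) hold.

PROOF. We show that $A$ is $g$-local, by a standard argument (compare [2]). If the largest absolute value in column $j$ is $a\ge2$, let $y$ be the $j$-th unit vector divided by $a$. Otherwise suppose that a submatrix $M$ of order at most $g$ has $|\det M|\ge2$. Let $y$ be the fractional part of a non-integral column of $M^{-1}$, extended by zeros. In both cases $b=\lfloor Ay\rfloor$ has all $|b_i|\le g$, and $y$ is a non-integral vertex of $Q(b)$. ∎

For a set $S$ of rows, let $\gcd(S)$ be the g.c.d. of its minors of order $|S|$. By [8, Theorem 1], every face of $\{x\mid Ax\ge b\}$ contains an integral point, for every integral $b$, exactly when

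(1.4) $\gcd(S)$ is 0 or 1 for every $S$.

It is remarked there that small sets of rows may be enough to refute (1.4). They can, however, miss a very large failure.

**THEOREM 3.** For every large even $n$ there is an $n$ by $n$ matrix $A$ with entries $0,1,2$ such that $\gcd(S)=1$ for every non-empty set of at most $n/10$ rows, $\det A=2^{n/2}$, and $\operatorname{rank}(A-T)\ge n/4$ for every integral $T$ satisfying (1.4).

## 2. PROOF OF THEOREMS 1 AND 3

The *graph* of a matrix has the lines as vertices, a row and a column being adjacent when their common entry is non-zero.

PROOF OF THEOREM 1. Let $n$ be the largest even integer not exceeding $\min(N,t\log t)/40$. For $t_0$ large, $n\ge\sqrt t$. By [3] there is a cubic graph on $n$ vertices with girth at least $\frac12\log n$. Its bipartite double cover $G$ has $n+n$ vertices, no smaller girth, and at least $(4/3)^n$ perfect matchings [15].

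Give the edges of $G$ independent random signs. The expected squared determinant of the resulting $n$ by $n$ matrix is the number of perfect matchings. Hence some signing $A_0$ has $|\det A_0|\ge(4/3)^{n/2}$.

Let $q=\lceil 2g/\log n\rceil$. Replace each edge of $G$ by a path with $2q'$ inner vertices, choosing $q'\in\{q,q+1\}$ so that $(-1)^{q'}$ is the sign of the edge. Let $A$ be the square matrix of zeros and ones having this graph. Its number of lines is at most
$$8n+6nq\le 14n+24ng/\log t\le N.$$
The girth exceeds $2g$. So a square submatrix of order at most $g$ has a forest as its graph, and its determinant has at most one non-zero term. Thus $A$ is $g$-local.

The inner vertices of a path form a bidiagonal block of determinant 1, and eliminating that block produces the entry $(-1)^{q'}$. Therefore $A_0$ is a Schur complement of $A$. It follows that $|\det A|=|\det A_0|$ and that $A_0^{-1}$ is a submatrix of $A^{-1}$.

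To bound $\delta(A)$ we first note that every non-singular real matrix $M$ satisfies
$$\delta(M^{-1})\le3\,\delta(M).$$
Indeed, let $T$ be t.u. with $\operatorname{rank}(M-T)=r$, so that $T$ has corank at most $r$. Keep a largest non-singular submatrix of $T$, and alter the remaining lines to obtain its direct sum $T'$ with an identity matrix. Then $T'^{-1}$ is t.u., and $M^{-1}-T'^{-1}=M^{-1}(T'-M)T'^{-1}$ has rank at most $3r$. Applying this twice gives $\delta(A_0)\le9\,\delta(A)$.

Now let $T$ be t.u. with $\operatorname{rank}(A_0-T)=r$. The singular values satisfy $\sigma_i(A_0)\le3$ and $\sigma_{i+r}(A_0)\le\sigma_i(T)$. The product of the $n-r$ largest $\sigma_i(T)^2$ is at most the sum of the squared minors of $T$ of order $n-r$. Hence
$$(4/3)^{n/2}\le|\det A_0|\le3^r\binom nr,$$
which forces $r$ to be at least a constant multiple of $n$. ∎

PROOF OF THEOREM 3. By the Gilbert–Varshamov bound there is a binary linear code of length $n$, dimension $n/2$ and minimum weight greater than $n/10$. Write a generator matrix as $[H\ I]$, and put
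$$A=\begin{bmatrix}I&0\\H&2I\end{bmatrix}.$$
Modulo an odd prime, $A$ is non-singular. Modulo 2, the dependencies among its rows are the code words. So any $n/10$ or fewer rows are independent modulo every prime, and their g.c.d. is 1.

A matrix $T$ satisfying (1.4) has the same rank modulo 2 as over the rationals. If $\operatorname{rank}(A-T)=r$, this rank is at least $n-r$ and at most $n/2+r$. ∎

## 3. PROOF OF THEOREM 2

Let $E$ be the set of lines of $A$, and let $A[X]$ be the submatrix on the lines in $X$. For disjoint $X,Y\subset E$ define
$$\rho(X,Y)=\operatorname{rank}(\text{rows in }X,\ \text{columns in }Y)+\operatorname{rank}(\text{rows in }Y,\ \text{columns in }X),$$
and put $\rho(X)=\rho(X,E-X)$. A *cut* of a set $Z$ is a partition $(X,Y)$ of $Z$, and its *rank* is $\rho(X,Y)$.

Let $h$ be a positive integer. We call $A$ an *$h$-expander* if its graph is connected and

(3.1) $\quad\rho(X)\ge\dfrac{|X|}{h}\log\dfrac{N}{|X|}$ whenever $h\le|X|\le N/2$.

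**THEOREM 4.** There is a constant $C_0$ with the following property. Let $A$ be an $h$-expander with $N\ge16h$ lines, where $h\ge\log(N/h)$. If $A$ is $g$-local and $g\ge C_0\,h\log\log(N/h)$, then $A$ is t.u.

Passing to an expander in order to find a small obstruction is a familiar plan for graph minors [13]. A size-dependent growth rate like (3.1), with its resulting $\log\log$, goes back to [12]. We assume Theorem 4 for the rest of this section.

**LEMMA 1.** Let $A$ be integral and let $(X,Y)$ be a cut of $E$ of rank $\rho$. There are sets $X_0\subset X$ and $Y_0\subset Y$, each of $\rho$ lines, such that
$$\Delta(A)\le4^\rho\,\Delta(A[X\cup Y_0])\,\Delta(A[Y\cup X_0])\,\Delta(A[X_0\cup Y_0]).$$

PROOF. Write $A=\begin{bmatrix}A[X]&F\\H&A[Y]\end{bmatrix}$. Choose largest non-singular submatrices $P_1$ of $F$ and $P_2$ of $H$, and let $X_0\cup Y_0$ consist of their lines. Then $F=F'P_1^{-1}F''$, where $F'$ and $F''$ are the columns and the rows of $F$ through $P_1$. Likewise $H=H'P_2^{-1}H''$. So $A$ is the Schur complement of the second and fourth block rows and columns in
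$$\tilde A=\begin{bmatrix}A[X]&F'&0&0\\H''&0&0&-P_2\\0&0&A[Y]&H'\\0&-P_1&F''&0\end{bmatrix}.$$
As $|\det P_1\det P_2|\ge1$, we have $\Delta(A)\le\Delta(\tilde A)$.

Now $\tilde A=D-W$, where $D$ is the direct sum of $A[X\cup Y_0]$ and $A[Y\cup X_0]$, and $W$ is zero except for a copy of the $\rho$ by $\rho$ matrix $A[X_0\cup Y_0]$. A minor of $D-W$ is therefore a signed sum of at most $4^\rho$ products of a minor of $W$ with a minor of $D$. ∎

PROOF OF THEOREM 2. Let $K$ be a large constant. If $g<K^2\log t\log\log t$, then $N\le K^2t\log t\log\log t$. In this case (1.1) is trivial and (1.3) follows from Hadamard's inequality.

Otherwise put $h=\lfloor g/(K\log\log t)\rfloor$. Then $N/h\le2Kt\log\log t\le Kt^2$, and for $K$ large
$$h\ge8\,(\log(Kt^2)+2),\qquad g\ge16h,\qquad g\ge C_0\,h\log\log(Kt^2).$$
Let $\Phi(x)=(x/h)\max(0,\log(x/h))$. Its slope on $[0,N]$ is at most $1/8$, and $\Phi(N)=O(t\log t\log\log t)$. We prove by induction on $n$ that every submatrix $A'$ with $n$ lines satisfies
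$$\delta(A')\le\Phi(n),\qquad\log\Delta(A')\le4\Phi(n).$$

If $n<16h$, or if $A'$ is an $h$-expander, then $A'$ is t.u. Otherwise $A'$ has a cut $(X,Y)$ of rank $\rho$, with $1\le s=|X|\le n/2$, such that either $\rho=0$, or $s\ge h$ and $\rho<(s/h)\log(n/s)$. In both cases $\rho<s$ and
$$\Phi(s)+\Phi(n-s)+\rho\le\Phi(n).$$
Replacing the two off-diagonal blocks by zeros is a correction of rank $\rho$, which proves the first inequality. By Lemma 1 and the bound on the slope,
$$\log\Delta(A')\le2\rho+4\big[\Phi(s+\rho)+\Phi(n-s+\rho)+\Phi(2\rho)\big]\le4\big[\Phi(s)+\Phi(n-s)+\rho\big].$$
This proves the second. ∎

If every column has at most $d\ge 1$ non-zero entries, a block of rank $\rho$ has at most $d\rho$ non-zero rows. The same proof then makes $A$ t.u. by *deleting* $O(d\,t\log t\log\log t)$ rows. For incidence matrices of graphs this is the theorem of [7], up to the factor $\log\log t$.

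## 4. SHORT LINKAGES IN AN EXPANDER

From now on $A$ satisfies the hypotheses of Theorem 4. The right side of (3.1) is concave in $|X|$ and is at least 4 at both ends of its range. Hence

(4.1) every cut of $E$ of rank at most 2 has a side with fewer than $h$ lines.

Call a partition of $E$ into *blocks* admissible if each block $X$ has $|X|<h$ and $\rho(X)\le2$. The partition into single lines is admissible. We identify a family of blocks with its union, and call a cut *straight* if it splits no block.

The next lemma adapts the blocking sequences of [5].

**LEMMA 2.** Fix an admissible partition. Let $T_1,T_2$ be disjoint non-empty families of blocks inside a union $Z$ of blocks. Let $k\le2$ be the least rank of a straight cut of $Z$ separating them, and suppose that every straight cut of $E$ separating them has rank greater than $k$. Then the least rank can be raised by adding to $Z$ blocks with $O(h\log\log(N/h))$ lines in all.

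PROOF. Consider pairs $(X,Y)$ of disjoint unions of blocks with $T_1\subset X$, $T_2\subset Y$ and $Z\subset X\cup Y$. All have $\rho(X,Y)\ge k$; let $\mathcal L$ be the set of those with equality. The submodular inequality for ranks of submatrices,
$$\rho(X\cap X',Y\cup Y')+\rho(X\cup X',Y\cap Y')\le\rho(X,Y)+\rho(X',Y'),$$
shows that $\mathcal L$ is closed under both operations on the left.

Draw an arc from a block $u$ to another block $v$ if no member of $\mathcal L$ has $u\subset X$ and $v\subset Y$. Then

(4.2) if $U,V$ are disjoint families and no arc goes from $U$ to $V$, then $\rho(U,V)\le k$.

To see this, choose a member of $\mathcal L$ for each pair $u\in U$, $v\in V$. Combine them over $v$ by the first operation, and then over $u$ by the second. The result has $U\subset X$ and $V\subset Y$.

By (4.2) and the hypothesis, there is a directed path from $T_1$ to $T_2$. Adding its blocks to $Z$ raises the least rank, since a separating straight cut of rank $k$ would belong to $\mathcal L$ and have an arc from $X$ to $Y$. It remains to find a path with few lines.

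Let $d(v)$ be the least number of lines in a directed path from $T_1$ to $v$, both ends included, and let $D$ be the minimum of $d$ on $T_2$. For integers $i\ge0$ put
$$U_i=\{v\mid d(v)\le i\},\qquad F_i=\{v\mid d(v)-|v|\le i<d(v)\},\qquad W_i=U_i\cup F_i.$$
Let $f_i$ be the number of blocks in $F_i$. For $i<D$ we have $f_i\ge1$. No arc goes from $U_i$ to $E-W_i$, so
$$\rho(W_i)\le2+2f_i\le4f_i.$$
A block $v$ lies in at most $|v|$ of the families $F_i$. So $W_i$ has at least $s_i=f_0+\dots+f_{i-1}$ lines.

Suppose that $h\le i<D$ and $W_i$ has at most $N/2$ lines. Then $N/2^{j+1}<s_i\le N/2^j$ for some $j$ with $1\le j\le\log(N/h)$. Since $j/2^j$ is non-increasing on the positive integers, (3.1) gives
$$4f_i\ge\frac{jN}{2^{j+1}h}.$$
Each $j$ therefore occurs for at most $4h/j+1$ values of $i$. Put
$$D_0=h+\sum_{1\le j\le\log(N/h)}(4h/j+1)=O(h\log\log(N/h)).$$
Either $D\le D_0$, or more than half of all lines lie in blocks with $d(v)\le D_0+h$. The same holds for paths leading into $T_2$. Two majorities have a block in common, so $D\le2(D_0+h)$. ∎

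**LEMMA 3.** There is a number $\ell\ge h$, with $\ell=O(h\log\log(N/h))$, having the following property. For any admissible partition and any family $\mathcal T$ of at most 1296 blocks, there is a union $Z(\mathcal T)\supset\mathcal T$ of blocks with at most $\ell$ lines such that: if a straight cut of a union $Z\supset Z(\mathcal T)$ has rank $k\le2$, then some straight cut of $E$ of rank at most $k$ divides $\mathcal T$ in the same way.

PROOF. For each division of $\mathcal T$ into two non-empty parts, start from $Z=\mathcal T$ and apply Lemma 2 as long as possible, which is at most three times. Take the union of the results. ∎

Choose $C_0$ so that $g\ge10\ell$. Then $A[Z]$ is t.u. whenever $|Z|\le10\ell$.

## 5. SOME THEOREMS ON REGULAR MATROIDS

We now read $A$ modulo 2. Since $A$ is 3-local, a value of $\rho$ that is at most 2 over either field is the same over both.

The matroid of a binary matrix has the lines as elements. A row is represented by its unit vector and a column by itself. Removing a row is contraction, removing a column is deletion, and transposing is duality. We call the matrix regular, graphic or cographic when its matroid is.

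For a cut $(X,Y)$ of all the lines, the space $L=\langle X\rangle\cap\langle Y\rangle$ has dimension $\rho(X)$. Let $X^+$ be the matroid on $X$ with the non-zero vectors of $L$ adjoined, and define $Y^+$ likewise. We use the following known results; see [10], [11], [14].

(5.1) If $\rho(X)\le2$ and $X^+$, $Y^+$ are regular, then the whole matroid is regular.

(5.2) (Seymour.) A 3-connected regular matroid with no $R_{12}$ minor is graphic, cographic, or $R_{10}$. The matroid $R_{10}$ has ten elements and no circuit with fewer than four.

(5.3) (Seymour; see also [9].) The matroid $R_{12}$ has the matrix with rows
$$111000,\quad110100,\quad100010,\quad010001,\quad001011,\quad000111.$$
Let $H_1$ consist of rows 1, 2, 5, 6 and columns 3, 4, and let $H_2$ be the other six lines. Every regular matroid having this minor has a cut of rank 2 separating $H_1$ from $H_2$. Inspection of the matrix shows that moving any one element across $(H_1,H_2)$ raises the rank to 3.

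(5.4) (Tutte.) A regular matroid that is not graphic has a non-graphic 3-connected minor with nine or ten elements.

(5.5) (Whitney.) Two 2-connected graphs with the same cycle matroid are related by twists about pairs of vertices.

(5.6) (Tutte, Camion.) A regular binary matrix can be signed so as to be t.u., uniquely up to multiplying lines by $-1$.

Suppose that $\rho(X)$ is 1 or 2. Choose $\rho(X)$ lines of $X$, called *terminals*, whose neighborhoods in $Y$ span those of all lines of $X$. To *reduce* $X$, delete its other lines and, if $\rho(X)=2$, adjoin a new column equal to the sum of the vectors of the two terminals. These three lines are called a *triple*.

The reduced matrix has matroid $Y^+$. Indeed, dropping the deleted rows is injective on $\langle Y\rangle$ and carries $L$ onto the span of the terminals. Also, the new lines span the same neighborhoods in $Y$ as the old. Hence

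(5.7) reducing $X$ does not change $\rho(U,V)$ if $X$ lies in $U$, in $V$, or outside both.

Call $X$ *solid* if $\rho(X)=2$ and $X$ is not the disjoint union of two sets with $\rho\le1$. The next lemma is a variant of Seymour's result on the parts of a 3-sum, without his connectivity assumption.

**LEMMA 4.** Let $X$ be solid in a binary matrix, and let $Y'\subset Y$. If the submatrix on $X\cup Y'$ is regular, then so is the submatrix of the reduced matrix on the triple and $Y'$.

PROOF. Choose an independent set $J\subset X$ with $\langle X\rangle=L\oplus\langle J\rangle$. Then $\langle J\rangle\cap\langle Y\rangle=0$. Each $x\in X-J$ is the sum of a vector of $L$, its *type*, and some elements of $J$; join $x$ to those elements. The types span $L$.

If all three non-zero types occur, contracting $J$ exhibits $Y^+$ as a minor. This operation takes place inside $X$, so it commutes with the removal of $Y-Y'$, and we are done.

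Suppose that only the non-zero types $a$ and $b$ occur. If no path joins them, let $X_1$ be the union of the components containing type $a$, and let $X_2=X-X_1$. Then
$$\langle X_1\rangle\subset\langle J\cap X_1\rangle+\langle a\rangle,\qquad\langle X_2\cup Y\rangle\subset\langle J\cap X_2\rangle+\langle Y\rangle.$$
So $\rho(X_1)\le1$, and similarly $\rho(X_2)\le1$, contrary to solidity.

Take a shortest path from type $a$ to type $b$. Contract the elements of $J$ off the path, and the inner elements of the path that are not in $J$. This leaves three vectors $r,\ r+a,\ r+b$ with $r\notin\langle Y\rangle$. Delete the rest of $X$ and remove $Y-Y'$. The result is regular, and the three vectors form a disjoint union of cocircuits in it. They are therefore the support of a $0,\pm1$ vector in the row lattice of a t.u. representation.

After unimodular row operations and sign changes, this real representation has columns
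$$(1,0),\quad(1,a'),\quad(1,b'),\quad\text{and }(0,y')\text{ for }y\in Y'.$$
Consider the matrix with columns $a',\ b',\ a'-b'$ and the $y'$. Each of its non-zero maximal minors is, up to sign, a maximal minor of the preceding matrix, and so equals $\pm1$. It thus represents a regular matroid, and modulo 2 it represents the required one. ∎

## 6. PROOF OF THEOREM 4

Give a block $X$ *weight* 1 if $\rho(X)=1$ and weight 3 if $\rho(X)=2$. Fix an admissible partition of least total weight. Every block of weight 3 is solid, since otherwise we could split it. By (4.1), the smaller side of a straight cut of $E$ of rank 1 or 2 could be merged into one block, so it has weight at most 1 or 3 respectively. Lemma 3 now gives:

(6.1) If $Z\supset Z(\mathcal T)$, a straight cut of $Z$ of rank at most 2 has a side on which the blocks of $\mathcal T$ have total weight at most 3. If the rank is at most 1, it has a side on which that weight is at most 1.

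There are more than 16 blocks. By (5.7) they may be reduced in any order, and this does not affect the ranks of straight cuts or the solidity of the unreduced blocks. Let $B$ be the matrix obtained by reducing them all. The weight of a block is its number of lines in $B$.

For a union $Z$ of blocks, write $B[Z]$ for the corresponding submatrix. The size $|Z|$ will always count lines of $A$. By repeated use of Lemma 4,

(6.2) if $|Z|\le10\ell$, the submatrix on $Z$ is regular whichever blocks have been reduced.

In a cut, call a line of a triple *loose* if the other two lines are on the opposite side. A loose line is spanned by those two, so moving it across does not raise the rank. By moving the loose lines one at a time we *straighten* the cut.

**LEMMA 5.** If $B$ is regular, then $A$ is regular.

PROOF. The matroid $X^+$ of a block $X$ depends only on $A[X]$ and on the span of the neighborhoods in $X$ of the outside lines. So it is unchanged when other blocks are reduced, or when outside lines are removed without lowering $\rho(X)$. By (5.1) we can undo the reductions one by one, provided that every $X^+$ is regular.

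If $\rho(X)=1$, then $X^+$ is the matroid of the submatrix on $X$ and one more line, which is regular.

If $\rho(X)=2$, let $\mathcal T$ consist of $X$ and three other blocks. Take the submatrix on $Z(\mathcal T)$ with every block except $X$ reduced, and let $Y$ be its set of lines outside $X$. In this matrix $\rho(Y)=2$, by (6.1). Suppose that $Y$ is the disjoint union of two sets with $\rho\le1$. One of them contains a majority of the lines of each of two blocks of $\mathcal T$. Straightening its cut contradicts (6.1), since $X$ is on the other side. So $Y$ is solid, and $X^+$ is regular by (6.2) and Lemma 4 applied to $Y$. ∎

**LEMMA 6.** If $|Z|\le9\ell$, then $B[Z]$ has no $R_{12}$ minor.

PROOF. Suppose it has one, and let $\mathcal T$ be the blocks meeting $H_1\cup H_2$. The matrix $B[Z\cup Z(\mathcal T)]$ is regular, so it has a cut of rank 2 separating $H_1$ from $H_2$. Straighten this cut. The rank of a cut cannot rise on passing to a minor, so by the last sentence of (5.3) no element of $H_1\cup H_2$ is moved. The final cut has weight at least 6 from $\mathcal T$ on each side, contrary to (6.1). ∎

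**LEMMA 7.** Either all the matrices $B[Z]$ with $|Z|\le4\ell$ are graphic, or all are cographic.

PROOF. Suppose that $B[Z_1]$ is not graphic and $B[Z_2]$ is not cographic. Take minors $M_1$ and $M_2$ from (5.4) and its dual. Let $\mathcal T$ be the blocks meeting them, enlarged if necessary to at least eleven blocks. Put $Z=Z_1\cup Z_2\cup Z(\mathcal T)$.

In any cut of $B[Z]$ of rank at most 1, each $M_i$ has all but at most one of its elements on one side. That side cannot change during straightening, because elements move singly.

Decompose the matroid of $B[Z]$ by 1-sums and 2-sums into a tree of 3-connected pieces [10, §8.3]. Directing each edge of the tree towards the bulk of $M_i$ leads to a piece having a minor isomorphic to $M_i$. If $M_1$ and $M_2$ lead to different pieces, some cut of rank at most 1 has eight elements of $M_1$ on one side and eight of $M_2$ on the other. Straightening it contradicts (6.1).

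So they lead to the same piece, which is $R_{10}$ by Lemma 6 and (5.2). Its elements divide the lines of $B[Z]$ into ten sets, any other components being added to one of them. Each set has $\rho\le1$ and contains at most one element of $M_1$.

A triple of $\mathcal T$ has $\rho=2$ in $B[Z]$ by (6.1), and so is a circuit. It lies within one of the ten sets, since otherwise it would give a circuit of $R_{10}$ with at most three elements. Hence one of the sets contains two whole blocks of $\mathcal T$. Straightening its cut again contradicts (6.1). ∎

**LEMMA 8.** The matrix $B$ is graphic or cographic.

PROOF. Apart from Lemma 7 we shall use only facts about ranks of cuts, and these survive transposition. So assume that $B[Z]$ is graphic whenever $|Z|\le4\ell$. This means that its rows are the edges of a tree in which each column is a path, possibly empty.

Suppose that $B$ is not graphic, and let $S$ be a minimal set of lines whose submatrix is not graphic. This submatrix is 3-connected, because 1-sums and 2-sums of graphic matroids are graphic. So each line of $S$ has a neighbor in $S$, and each pair $e,f\in S$ has two *witnesses* $x,y\in S$ with $\rho(\{e,f\},\{x,y\})=2$. We shall build a tree for $S$ from the relative positions of its rows, an encoding also used in [4].

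*Step 1: a small submatrix for each three rows.* Let $a,b,c$ be rows in $S$. Let $S_0$ consist of them and one neighbor in $S$ of each. Obtain $S_1$ by adding witnesses for all pairs in $S_0$, and $S_2$ by doing the same to $S_1$. These sets have at most 6, 36 and 1296 lines. Let $\mathcal T$ be the blocks meeting $S_2$, and put $Z_{abc}=Z(\mathcal T)$. We claim that

(6.3) every cut of $B[Z_{abc}]$ of rank at most 1 has a side containing at most one line of $S_0$.

Apply (6.1) to the straightened cut. It shows that, on one side $U$ of the original cut, all lines of $S_2$ are loose, with at most one exception $e$. Suppose that $U$ contains two lines of $S_0$. If $e$ exists and lies in $S_1$, pair it with another line of $S_0\cap U$. Otherwise take any pair in $S_0\cap U$.

In both cases the witnesses of the pair lie in $S_2$ and differ from $e$. Any of them lying in $U$ is loose, and can be moved across without raising the rank. The pair and its witnesses are then on opposite sides, so the rank is at least 2. This proves (6.3).

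*Step 2: the position of three rows is unique.* Take any tree realizing $B[Z_{abc}]$ and contract all edges except $a,b,c$. We claim that the resulting edge-labelled tree $\tau(a,b,c)$ does not depend on the realization.

Each line of $S_0$ has a neighbor in $S_0$, so by (6.3) the set $S_0$ lies in one component of the matroid. By (5.5) it is enough to consider one twist of the graph of that component. By (6.3) we may suppose that the twisted side contains at most one line of $S_0$.

If that side contains none of $a,b,c$, the twist disappears on contraction. Suppose it contains $a$. The neighbor of $a$ is on the other side, and its fundamental cycle passes through $a$. So $a$ lies on a tree path, within the twisted side, joining the two vertices of the twist. After contraction $a$ joins these two vertices, whether or not the twist is made. This proves the claim.

*Step 3: the tree.* For any four rows of $S$, the union of the four sets $Z_{abc}$ has size at most $4\ell$. So one tree on these four rows contracts to all four trees $\tau$.

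Fix a row $o\in S$. For other rows, write $a<b$ if $a$ lies between $o$ and $b$ in $\tau(o,a,b)$. Write $a\sim b$ if $a=b$ or $o$ does not lie between $a$ and $b$. The following statements each involve at most three rows besides $o$, and hence are true:

- the relation $<$ is a strict partial order, and the predecessors of any row form a chain;
- the relation $\sim$ is an equivalence with at most two classes;
- comparable rows are equivalent.

Start with the edge $o$ and assign the classes to its ends. Attach each minimal row at the end assigned to its class, and each other row at the far end of its greatest predecessor. A tree containing $o$ is determined by its two relations. So the tree just built agrees with each four-row tree containing $o$, and contracts to every $\tau(a,b,c)$.

Let $x\in S$ be a column. The submatrix on $Z_{abc}$ and the block of $x$ is graphic, so $x$ meets every $\tau(a,b,c)$ in a path. A set of edges in a tree that is not a path either omits an edge between two of its members, or has three members at one vertex. Both defects are visible on three edges. Hence $x$ is a path in our tree, and $S$ is graphic, a contradiction. ∎

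By Lemmas 5 and 8, $A$ is regular modulo 2. Let $A^*$ be a t.u. signing of it. It remains to compare the signs of $A^*$ with those of $A$.

Apply Lemma 3 to the partition into single lines, with $\mathcal T$ any two lines. Since the graph of $A$ is connected, no cut of $Z(\mathcal T)$ of rank 0 separates them. So any two lines are joined by a path with at most $\ell$ vertices. Take a breadth-first spanning tree, and multiply lines of $A^*$ by $-1$ so that it agrees with $A$ on this tree.

For a non-zero entry of $A$, let $X$ be the union of the tree paths from the root to its row and to its column. Then $|X|\le2\ell$, so $A[X]$ and $A^*[X]$ are both t.u. They agree on a spanning tree of their common graph, and are therefore equal by (5.6). Thus $A=A^*$, and Theorem 4 is proved. ∎

## 7. WHAT REMAINS OPEN

A factor $\log\log t$ separates Theorem 1 from (1.1) and (1.2). For $g$ below $C\log t\log\log t$ we have only (1.3), and the gap for determinants is wider. We do not claim that the bounds are sharp under the stronger hypothesis of the Corollary. No attempt has been made to obtain small constants.
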